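# One Transportation Network Can Make Networked SEIR Estimation Doubly Exponentially Ill-Conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the states of the deterministic, discrete-time networked SEIR model must be measured to recover homogeneous spreading parameters on known networks. With a single network, three time steps suffice under a mild nondegeneracy condition. With one added transportation network, identifiable parameters can require a measurement error that is doubly exponentially small in the number of nodes. The examples use a prescribed initial state and two connected, edge-disjoint, undirected graphs with bounded degree and equal edge weights. They exist whenever the exposed are infectious and the reproduction number is not one. For instances with common denominator $q$ that are identifiable in $T$ steps, $O(2^T\log q)$ bits per measurement suffice. Examples with $O(T^3)$ nodes attain this order.

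## I. Introduction

A decision to restrict travel depends on how much transmission is due to travel and how much to local contact. Even when both networks are known, this split must be estimated from an observed outbreak. Vrabac, Stern, and Paré [1] introduced a networked SEIR model with transportation networks. For a single network, they gave necessary and sufficient conditions under which exact data determine the parameters, and their simulations recover the parameters accurately from noisy data. A version with several networks was applied to COVID-19 data in [2].

In this work we ask how far exact identifiability can be strengthened to stable estimation. The dynamics are deterministic and all nodes share the same parameters. Let $q$ be a common denominator of the weights, the per-step rates, and the initial state. We prove the following.

1. Without transportation, the condition of [1, Theorem 4] holds after three steps if every node has some susceptibles and some node receiving new infections in the first step has an outgoing edge. Then $O(\log q)$ bits per measurement suffice, on a network of any size.
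2. With one transportation network, $O(2^T\log q)$ bits suffice if the parameters are identifiable in $T$ steps. This order is attained on $O(T^3)$ nodes.
3. On two bounded-degree graphs with $n$ nodes and equal edge weights, the parameters can be identifiable in $O(n)$ steps while purely local and purely travel-borne transmission give trajectories that stay within $2^{-2^{\Omega(n)}}$ of each other forever.

The lower bounds use a prescribed initial state. They hold for all admissible rates with infectious exposed individuals and reproduction number different from one. Thus the rank condition extends to transportation networks, but it gives no useful worst-case guarantee under noise.

Previous work found ill-conditioning in the reconstruction of an entire contact network from epidemic trajectories [3], [4], and weak identification of regional coupling matrices [5]. There the number of unknowns grows with the network. Our lower bound holds with known networks and one unknown scalar.

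The construction borrows two ideas. Its cells are based on the parity gadget of Cai, Fürer, and Immerman [6]. The closest precedent for repeated cancellation is due to Davidson and Dym [7], who show that smooth message-passing neural networks of depth $K$ can shrink an input difference $\varepsilon\to0$ to order $\varepsilon^{2^{K+1}}$. Here the perturbation is fixed, and the cancellation must survive feedback and epidemic growth for all time without becoming exact.

Section II states the model, and Section III constructs and analyzes the networks. Section IV gives the estimation results, which are illustrated in Section V.

### A. Notation

The entrywise product of vectors is $v\circ v'$, and vector inequalities are entrywise. The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$. For a scalar sequence $y=(y^k)$, we write $\|y\|_1=\sum_k|y^k|$. Superscripts $k$ and $t$ on states and signals denote time.

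## II. Networked SEIR Model with Transportation

Let $A$ be the contact matrix, $\check A$ the transportation matrix, and $h>0$ the sampling parameter. The homogeneous model of [1] with one transportation network is

$$
\begin{aligned}
x^k&=h\big(\beta^EAe^k+\beta Ap^k+\check\beta^E\check Ae^k+\check\beta\check Ap^k\big), & u^k&=s^k\circ x^k,\\
s^{k+1}&=s^k-u^k, & e^{k+1}&=(1-h\sigma)e^k+u^k,\\
p^{k+1}&=(1-h\gamma)p^k+h\sigma e^k, & r^{k+1}&=r^k+h\gamma p^k.
\end{aligned}\tag{1}
$$

Here $s,e,p,r$ are the susceptible, exposed, infected, and removed levels, $x$ is the force of infection, and $u$ is the incidence. The parameter vector is $\theta=(\beta^E,\beta,\check\beta^E,\check\beta,\sigma,\gamma)$.

**Assumption 1.** The matrices $A,\check A$ are nonnegative with row sums at most one. The infection rates are nonnegative, $h(\beta^E+\beta+\check\beta^E+\check\beta)<1$, $0<h\sigma\le1$, and $0<h\gamma<1$. At each node the initial levels are nonnegative and sum to one, and $s_i^0>0$.

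Define

$$R=\frac{\beta^E+\check\beta^E}{\sigma}+\frac{\beta+\check\beta}{\gamma},$$

which is the reproduction number when all row sums equal one. Two parameter vectors have the *same totals* if they agree in $\beta^E+\check\beta^E$, $\beta+\check\beta$, $\sigma$, and $\gamma$.

**Lemma 1.** *Consider (1) under Assumption 1. Then $0\le x_i^k<1$, $s_i^k>0$, and the levels at each node remain nonnegative and sum to one.*

*Suppose also that $p^0=r^0=\mathbf 0$. Put $u^{-1}=e^0$, and $u^k=\mathbf 0$ for $k<-1$. Then each of $\mathbf 1-s^k,e^k,p^k,r^k$ is a combination of $u^{-1},\dots,u^{k-1}$ with coefficients in $[0,1]$ that depend only on $k,h\sigma,h\gamma$. Moreover,*

$$x^k=\sum_{t\ge1}(g_tA+\check g_t\check A)u^{k-t},\qquad g_t,\check g_t\ge0.\tag{2}$$

*The kernel $\phi_t=g_t+\check g_t$ depends only on $h$ and the totals. It decays geometrically, $\phi_1=h(\beta^E+\check\beta^E)$, and $\sum_t\phi_t=R$.*

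*Proof.* The first statement follows by induction, since $s^{k+1}=s^k\circ(\mathbf 1-x^k)$.

For the second, follow one exposed unit with no further infections. Let $\alpha_t,\psi_t,\rho_t$ be its exposed, infected, and removed parts after $t-1$ steps. By linearity these are the coefficients of $u^{k-t}$ in $e^k,p^k,r^k$. They sum to one, $\alpha_1=1$, and $\alpha_t,\psi_t$ decay geometrically. The whole unit eventually leaves both compartments, so $h\sigma\sum_t\alpha_t=h\gamma\sum_t\psi_t=1$. Take $g_t=h(\beta^E\alpha_t+\beta\psi_t)$ and $\check g_t=h(\check\beta^E\alpha_t+\check\beta\psi_t)$. ∎

The lower bounds need one more assumption.

**Assumption 2.** We have $\beta^E+\check\beta^E>0$ and $R\ne1$.

## III. Analysis of the Model on Parity Networks

In this section we build a chain of cells. An imbalance between the two halves of a cell arises as a product of the imbalances in the preceding $L$ cells. The two networks differ only in their response to the imbalance in the last cell.

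### A. Construction

Fix $\delta\in(0,1)$ and integers $m\ge1$, $L\ge2$, and $w\ge2L\max\{1,R\}$. Put

$$d=3w2^L,\qquad \kappa=\frac{R}{3w}\le\frac1{6L},\qquad \ell_j=\min\{j,L\}.$$

We first define a reduced network. For $0\le j\le m$, *cell* $j$ consists of the nodes $(j,\xi)$ with $\xi\in\{\pm1\}^L$. Its parity function is $\pi_0(\xi)=\xi_1$ for $j=0$, and $\pi_j(\xi)=\xi_1\cdots\xi_{\ell_j}$ for $j\ge1$.

Let $\Gamma_{jj'}$ equal $w$ if $|j-j'|=1$, one if $2\le|j-j'|\le L$, and zero if $|j-j'|>L$. Choose the diagonal so that each row of $\Gamma$ sums to $3w$. Then $2\le\Gamma_{jj}\le2w$. Define a symmetric matrix $H$ by

$$H_{(j,\xi),(j-l,\xi')}=\Gamma_{j,j-l}+\xi_l\,\pi_{j-l}(\xi'),\qquad 1\le l\le\ell_j,$$

and by $H_{(j,\xi),(j',\xi')}=\Gamma_{jj'}$ when $j=j'$ or $|j-j'|>L$. Obtain $\check H$ from $H$ by adding $\pi_m(\xi)\pi_m(\xi')$ to each entry $((m,\xi),(m,\xi'))$. Both matrices are irreducible and have integer entries in $[0,2w+1]$, diagonal entries at least two, and row sums $d$.

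Next replace each reduced node $i$ by copies $(i,a)$, with $a\in\mathbb Z/12w\mathbb Z$. Join $(i,a)$ to $(i',a')$

- in $\mathcal G$ if $a+a'\in\{1,3,\dots,2H_{ii'}-1\}$,
- in $\check{\mathcal G}$ if $-(a+a')\in\{1,3,\dots,2\check H_{ii'}-1\}$.

A set is empty when the corresponding entry is zero. The listed residues are odd and less than $6w$, so the graphs have no loops and share no edge. The copies of one node are connected in $\mathcal G$ through the paths $a\to1-a\to a+2$, and similarly in $\check{\mathcal G}$. Hence both graphs are connected and $d$-regular, on

$$n=4d(m+1)$$

nodes. Let $A$ and $\check A$ be their adjacency matrices divided by $d$.

Set $e^0=\delta$ at all copies of the nodes $(0,\xi)$ with $\xi_1=1$, and $e^0=0$ elsewhere. Set $p^0=r^0=\mathbf 0$ and $s^0=\mathbf 1-e^0$. We call this instance the *parity network* with parameters $(m,L,w)$.

On vectors that are constant across copies, $A$ and $\check A$ act as $H/d$ and $\check H/d$. The trajectory is therefore constant across copies, and we work on the reduced nodes.

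For a vector $v$, let $\bar v_j$, $v[j]$, and $v[j,l]$ be the averages over cell $j$ of $v$, $\pi_jv$, and $\xi_lv$. Then

$$3w\,(Av)_{(j,\xi)}=\sum_{j'}\Gamma_{jj'}\bar v_{j'}+\sum_{l=1}^{\ell_j}\xi_l\,v[j-l]+\pi_j(\xi)\sum_{l=1}^{\min\{L,m-j\}}v[j+l,l].\tag{3}$$

The vector $(\check A-A)v$ vanishes outside cell $m$, and

$$\big((\check A-A)v\big)_{(m,\xi)}=\frac{\pi_m(\xi)\,v[m]}{3w}.\tag{4}$$

By (2)–(4), the force in cell $j$ is

$$x^k_{(j,\xi)}=\bar x_j^k+\sum_{l=1}^{\ell_j}\xi_l\,y_{j,l}^k+\pi_j(\xi)f_j^k,\tag{5}$$

with inputs $y$ and feedback terms $f$ given by

$$
\begin{aligned}
y_{j,l}^k&=\frac1{3w}\sum_{t\ge1}\phi_t\,u^{k-t}[j-l],\\
f_j^k&=\frac1{3w}\sum_{t\ge1}\phi_t\sum_{l=1}^{\min\{L,m-j\}}u^{k-t}[j+l,l]\qquad(j<m),\\
f_m^k&=\frac1{3w}\sum_{t\ge1}\check g_t\,u^{k-t}[m].
\end{aligned}\tag{6}
$$

### B. Behavior of the Trajectories

The following lemma bounds the joint response of a node to several inputs, uniformly in time.

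**Lemma 2.** *Let $I$ be a finite set. Suppose $x^k(\xi)=\bar x^k+\sum_{l\in I}\xi_ly_l^k$ lies in $[0,1]$ for all $k\ge0$ and $\xi\in\{\pm1\}^I$, and each $y_l$ is summable. On $\{\pm1\}^I$, expand*

$$u^k(\xi):=x^k(\xi)\prod_{0\le t<k}\big(1-x^t(\xi)\big)=\sum_{J\subseteq I}\hat u_J^k\prod_{l\in J}\xi_l .$$

*Then $\|\hat u_J\|_1\le2\prod_{l\in J}\|y_l\|_1$ for every nonempty $J$.*

*Proof.* Regard $u^k$ as a polynomial in $x^0,x^1,\ldots\in[0,1]$. It is affine in each variable, so a mixed partial derivative vanishes if a time is repeated.

Consider a derivative at distinct times, the largest being $\tau$. It is zero for $k<\tau$. Its absolute value is at most one for $k=\tau$, and at most $x^k\prod_{\tau<t<k}(1-x^t)$ for $k>\tau$. The last terms telescope to a sum of at most one. Hence the absolute values of this derivative sum over $k$ to at most two.

By convexity, $x^k(\xi)\in[0,1]$ on all of $[-1,1]^I$. On this cube the chain rule gives

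$$\sum_k\Big|\Big(\prod_{l\in J}\frac{\partial}{\partial\xi_l}\Big)u^k\Big|\le2\prod_{l\in J}\|y_l\|_1.$$

Finally, $\hat u_J^k$ is the average of this derivative of $u^k$ over $\xi_l\in[-1,1]$ for $l\in J$ and $\xi_l\in\{\pm1\}$ for $l\notin J$. ∎

Define $N_0=1$ and $N_j=N_{j-1}+\dots+N_{j-\ell_j}$. Thus $N_j$ counts the compositions of $j$ into parts of size at most $L$.

**Theorem 1.** *Consider (1) on a parity network under Assumptions 1 and 2. There are constants $C$, $C_1\in\mathbb N$, and $s_*\in(0,1]$ with $Rs_*<1$, depending only on $h$, $\delta$, and the totals, such that:*

1) *$u^k[m]=0$ for $k<m-1$, and $u^{m-1}[m]\ne0$;*

2) *$\kappa\sum_{k\ge-1}|u^k[m]|\le\kappa^{N_m}$;*

3) *for $k_0=C_1m$, we have $s^{k_0}\le s_*\mathbf 1$ and $\sum_{k\ge k_0}\|x^k\|_\infty\le(1-Rs_*)/2$;*

4) *if $\theta$ and $\theta'$ satisfy Assumption 1 and have the same totals, their trajectories differ by at most $C^m\kappa^{N_m}$ in every level, at every node and every time.*

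*Proof.* We prove the parts in order.

**1)** We show by induction on $k\ge-1$ that, for all $j$ and $1\le l\le\ell_j$,

$$u^k[j]=0\ \text{ if }k<j-1,\qquad u^k[j]\neq0\ \text{ if }k=j-1,\qquad u^k[j,l]=0\ \text{ if }k<j-l.$$

This holds for $k=-1$, because $u^{-1}$ is supported in cell $0$ and $u^{-1}[0]=\delta/2$.

Let $k\ge0$. Only cells $j\ge k+1$ need checking, and in them $s^0=1$. For $t\le k$, the induction hypothesis and (6) give $f_j^t=0$. They also give $y_{j,l}^t=0$ if $t<j-l$ and, since $\phi_1>0$, $y_{j,l}^t\ne0$ if $t=j-l$.

Thus $u^k=x^k\prod_{t<k}(1-x^t)$ does not depend on $\xi_l$ in cell $j$ when $k<j-l$. This proves both vanishing claims, the first by taking $l=1$.

If $k=j-1$, then $\xi_1$ occurs only in the factor $x^{j-1}$. Among the remaining factors, $\xi_2$ occurs only in $1-x^{j-2}$, and so on. Extracting these signs in turn yields

$$u^{j-1}[j]=(-1)^{\ell_j-1}\prod_{l=1}^{\ell_j}y_{j,l}^{\,j-l}\prod_{0\le t<j-\ell_j}(1-\bar x_j^t)\ne0 .$$

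**2)** Fix $j\ge1$, and replace $\pi_j(\xi)$ in (3)–(5) by an independent sign $\xi_0$. The force remains in $[0,1]$. To see this, pair each signed term of (3) or (4) with one copy of the mean of the same cell, which is available in $\sum_{j'}\Gamma_{jj'}\bar v_{j'}$. Each pair sums to an average of $v$ over half of that cell. The modified values of $Av$ and $\check Av$ are therefore still convex combinations of entries of $v$, and Assumption 1 gives the claim.

We can now apply Lemma 2 with $I=\{0,\dots,\ell_j\}$, $y_0=f_j$, and $y_l=y_{j,l}$. Substituting $\xi_0=\pi_j(\xi)$ back gives

$$u^k[j]=\hat u^k_{I\setminus\{0\}}+\hat u^k_{\{0\}},\qquad u^k[j,l]=\hat u^k_{\{l\}}+\hat u^k_{I\setminus\{l\}}.$$

For every cell put $U_j=\sum_{k\ge-1}|u^k[j]|$, $V_{j,l}=\sum_{k\ge-1}|u^k[j,l]|$, and $F_j=\|f_j\|_1$. The total incidence at a node is at most one, so $U_j,V_{j,l}\le1$. By (6), $F_j$ is finite and $\|y_{j,l}\|_1\le\kappa U_{j-l}\le1$. Hence, for $j\ge1$,

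$$U_j\le2\prod_{l=1}^{\ell_j}(\kappa U_{j-l})+2F_j,\qquad V_{j,l}\le2\kappa U_{j-l}+2F_j.\tag{7}$$

By (6) we also have $F_m\le\kappa U_m$ and, for $j<m$,

$$F_j\le\kappa\sum_lV_{j+l,l}\le2L\kappa^2U_j+2L\kappa\max_{i>j}F_i .$$

Let $U_j^*=\max_{i\ge j}U_i$ and $F_j^*=\max_{i\ge j}F_i$. Since $2L\kappa\le1/3$, we get $F_j^*\le\kappa U_j^*+F_j^*/3$. Thus $2F_j^*\le3\kappa U_j^*\le U_j^*/4$.

For $i\ge j\ge1$ we have $\ell_i\ge\ell_j$, and every factor in the product in (7) is at most one. Maximizing (7) over $i\ge j$ therefore gives

$$U_j^*\le2\prod_{l=1}^{\ell_j}(\kappa U_{j-l}^*)+\frac14U_j^* .$$

Since $8\kappa/3\le1$, it follows that $\kappa U_j^*\le\prod_{l=1}^{\ell_j}(\kappa U^*_{j-l})$. Starting from $\kappa U_0^*\le\kappa$, induction gives $\kappa U_j^*\le\kappa^{N_j}$.

**3)** We first find $k_1=O(m)$ with $s^{k_1}\le s_*\mathbf 1$. If $R<1$, take $s_*=1$ and $k_1=0$.

Suppose $R>1$. Put $c^k=\mathbf 1-s^k$ and $\mu^k=\min_ic_i^k$, both nondecreasing in $k$. Summing (2) over time and using $1-x\le \exp(-x)$ gives, entrywise,

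$$c^k\ge\mathbf 1-\exp\Big(-\sum_{t=1}^k(g_tA+\check g_t\check A)c^{k-t}\Big).\tag{8}$$

Entries of $H$ and $\check H$ between consecutive cells are at least $w-1\ge3w/4$. Keep only $t=1$ in (8), and use $1-\exp(-z)\ge z/2$ on $[0,1]$. Every node $i$ in a cell next to cell $j$ then satisfies $c_i^k\ge\phi_1\bar c_j^{\,k-1}/8$. As $\bar c_0^{\,0}=\delta/2$, we obtain

$$\mu^{m+1}\ge\frac\delta2\Big(\frac{\phi_1}8\Big)^{m+1}.$$

At $\mu=1-1/R$ we have $1-\exp(-R\mu)>\mu$, because $\exp(R-1)>R$. By continuity, there are $\mu_*\in(1-1/R,1)$ and $t_*$ such that $1-\exp(-R_*\mu_*)>\mu_*$, where $R_*=\sum_{t\le t_*}\phi_t$.

All row sums equal one, so (8) gives $\mu^{k+t_*}\ge1-\exp(-R_*\mu^k)$. By concavity, $\mu^k$ grows by at least a fixed factor greater than one every $t_*$ steps, until it reaches $\mu_*$. This takes $k_1=O(m)$ steps. Set $s_*=1-\mu_*$.

In both cases $Rs_*<1$. Since $\phi_t$ decays geometrically, some $\omega\in(0,1)$ satisfies $s_*\sum_t\phi_t\omega^{-t}\le1$. The bound $\|u^k\|_\infty\le\omega^{k-k_1}$ is trivial for $k\le k_1$. For $k>k_1$ it follows by induction, because (2) gives $\|x^k\|_\infty\le\omega^{k-k_1}/s_*$. The required tail bound therefore holds a constant number of steps after $k_1$.

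**4)** Use primes for the trajectory of $\theta'$, and put $\Phi=\kappa^{N_m}$. The totals agree, so

$$x'^k-x^k=\sum_t(g_t'A+\check g_t'\check A)(u'^{k-t}-u^{k-t})+\sum_t(\check g_t'-\check g_t)(\check A-A)u^{k-t},$$

where $|\check g'_t-\check g_t|\le\phi_t$. Let $\Delta_k=\max_i\sum_{t<k}|u_i'^t-u_i^t|$, so that $\Delta_0=0$ and $\Delta_\infty\le2$. By Lemma 1, all levels at time $k$ differ by at most $\Delta_k$. By (4) and part 2),

$$\sum_{t\le k}|x_i'^t-x_i^t|\le R\Delta_k+\Phi .$$

We have $u'^t-u^t=s'^t\circ(x'^t-x^t)+(s'^t-s^t)\circ x^t$ and $\sum_tx_i^t\le R$. Thus $\Delta_{k+1}\le2R\Delta_k+\Phi$, and so

$$\Delta_k\le(2R+1)^k\,\Phi.\tag{9}$$

From time $k_0$ onward, part 3) applies to both trajectories. The same identity then gives

$$\Delta_\infty\le\Delta_{k_0}+s_*(R\Delta_\infty+\Phi)+\tfrac12(1-Rs_*)\Delta_\infty .$$

Therefore $\Delta_\infty\le2(\Delta_{k_0}+\Phi)/(1-Rs_*)$. By (9) and $k_0=C_1m$, this is at most $C^m\Phi$ for a suitable $C$. ∎

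When $R>1$, part 3) shows that more than a fraction $1-1/R$ of every node is eventually infected. The trajectories are close even though the outbreak is large everywhere.

## IV. Estimating Model Parameters

In this section the networks and $h$ are known. Put

$$G^k=\operatorname{diag}(s^k)\begin{bmatrix}Ae^k&Ap^k&\check Ae^k&\check Ap^k\end{bmatrix}.$$

The model is linear in the parameters:

$$
\begin{aligned}
s^k-s^{k+1}&=hG^k(\beta^E,\beta,\check\beta^E,\check\beta)^\top,\\
p^{k+1}+r^{k+1}-p^k-r^k&=h\sigma e^k,\\
r^{k+1}-r^k&=h\gamma p^k .
\end{aligned}\tag{10}
$$

The *identification time* $T^*$ is the least $T$ for which the matrix obtained by stacking $G^0,\dots,G^{T-1}$ has full column rank. Full rank forces some $e^k$ and some $p^k$ with $k<T$ to be nonzero. Hence (10), taken over $0\le k<T$, has a unique real solution exactly when $T\ge T^*$. Without transportation we delete the last two columns of $G^k$, which gives the criterion of [1, Theorem 4].

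### A. Upper Bounds

**Theorem 2.** *Consider (1) without transportation under Assumption 1, and suppose $Au^0\ne\mathbf 0$. Then $T^*\le3$. The bound is attained.*

*Proof.* Suppose $A(c_1e^k+c_2p^k)=\mathbf 0$ for $k=0,1,2$, with $(c_1,c_2)\ne(0,0)$. Since $Ae^1\ge Au^0$ and $Ap^2\ge h\sigma Ae^1$, both $Ae^1$ and $Ap^2$ are nonzero. Hence $Ae^k=cAp^k$ for $k\le2$ and some $c>0$.

Put $\lambda=1-h\gamma+ch\sigma>0$. By (1), $Ap^k$ is multiplied by $\lambda$ in each of the first two steps. So are $Ae^k$ and $x^k$. From $Au^k=Ae^{k+1}-(1-h\sigma)Ae^k$ we obtain $Au^1=\lambda Au^0$.

On the other hand, $u^1=s^1\circ x^1=\lambda(u^0-u^0\circ x^0)$. Thus $A(u^0\circ x^0)=\mathbf 0$. The nonnegative vectors $u^0\circ x^0$ and $u^0$ have the same support, so this contradicts $Au^0\ne\mathbf 0$.

For sharpness, take one node with $A=1$, $\beta>0$, and $s^0=1/2$. Let $(e^0,p^0)$ be a small positive Perron eigenvector of the linear map $(e^0,p^0)\mapsto(e^1,p^1)$, and put the remaining mass in $r^0$. Then $G^0$ and $G^1$ are proportional, so $T^*>2$. ∎

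**Theorem 3.** *Consider (1), with or without transportation, under Assumption 1. Suppose $T^*\le T$. Suppose the weights, the entries of $h\theta$, and the initial levels are integer multiples of $1/q$, for an integer $q\ge2$.*

*Let another trajectory on the same networks, with parameters $\theta'$, satisfy Assumption 1. If its levels are within $\varepsilon$ of the true levels at times $0,\dots,T$, then*

$$h\|\theta-\theta'\|_\infty\le\varepsilon\,q^{12\cdot2^T}.$$

*Proof.* By (1), the levels at time $k$ are integer multiples of $q^{-\nu_k}$, where $\nu_0=1$ and $\nu_{k+1}=2\nu_k+2$. Thus $\nu_k=3\cdot2^k-2$. For $k<T$, the entries of $G^k$ lie in $[0,1]$ and are integer multiples of $q^{-(3\cdot2^T-3)}$.

Choose a nonsingular square submatrix $G_*$ of the stacked matrix that uses all its columns. Its order is at most four, so $|\det G_*|\ge q^{12-12\cdot2^T}$. Its cofactors are at most six in absolute value, so $\|G_*^{-1}\|_\infty\le24/|\det G_*|$.

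In the first equation of (10), the left sides for the two trajectories differ by at most $2\varepsilon$. So do corresponding entries of $G^k$. Let $v$ be $h$ times the difference between the two vectors of infection rates. By Assumption 1, $\|G_*v\|_\infty\le4\varepsilon$. Hence

$$\|v\|_\infty\le96\,\varepsilon\,q^{12\cdot2^T-12}\le\varepsilon\,q^{12\cdot2^T}.$$

The other two equations give $h|\sigma-\sigma'|e_i^k\le5\varepsilon$ and $h|\gamma-\gamma'|p_i^k\le3\varepsilon$. Apply each at a nonzero level with $k<T$. Such a level is at least $q^{-\nu_{T-1}}$, which gives the stated bound for $\sigma$ and $\gamma$. ∎

Thus $O(2^T\log q)$ correct bits per measurement determine $h\theta$ to any fixed accuracy. In the setting of Theorem 2, $O(\log q)$ bits suffice.

### B. Lower Bounds

Fix $h$, $\delta$, and totals that satisfy Assumptions 1 and 2. For $\zeta\in[0,1]$, let $\theta_\zeta$ assign the fraction $\zeta$ of both total infection rates to $\check A$, and the rest to $A$. Closing the transportation network has no effect under $\theta_0$, and it stops all transmission under $\theta_1$.

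**Theorem 4.** *Consider (1) on parity networks under Assumptions 1 and 2. Let $\Delta$ be the supremum of the differences between the trajectories of $\theta_0$ and $\theta_1$, over all levels, nodes, and times.*

1) *Every $\theta_\zeta$ has identification time $T^*=m+2$.*

2) *For $L=2$ and $w=4\lceil R\rceil$, the graphs have degree $48\lceil R\rceil$ and $n=192\lceil R\rceil(m+1)$ nodes. For all sufficiently large $m$,*
$$\Delta\le2^{-1.6^m}.$$

3) *Suppose $\delta$ and $h\theta_0$ are rational. For every sufficiently large $T$, there is a parity network with $T^*=T$, $n=O(T^3)$, and a common denominator $q=\Theta(T^2)$ as in Theorem 3, such that*
$$\Delta\le q^{-2^T/33}.$$

*Proof.* **1)** By (1), (4), and part 1) of Theorem 1, $(\check A-A)e^k$ is first nonzero at $k=m$, and $(\check A-A)p^k$ is first nonzero at $k=m+1$. Two columns of the stacked matrix therefore coincide when $T\le m+1$.

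Now suppose that

$$A(c_1e^k+c_2p^k)+\check A(c_3e^k+c_4p^k)=\mathbf 0,\qquad 0\le k\le m+1.$$

Both matrices have column sums one. Summing over nodes gives $c_1+c_3=0$ at $k=0$, and then $c_2+c_4=0$ at $k=1$. The relation becomes $(\check A-A)(c_3e^k+c_4p^k)=\mathbf 0$. Taking $k=m$ gives $c_3=0$, and taking $k=m+1$ gives $c_4=0$.

**2)** Here $\kappa\le1/12$. The $N_m$ are Fibonacci numbers, so $N_m\ge1.6^{m-1}$. Theorem 1 gives $\Delta\le C^m12^{-1.6^{m-1}}$, which implies the claim.

**3)** Take $m=T-2$, $L=\lceil\log_2(2m)\rceil$, and $w=2^L$. This choice of $w$ is allowed for large $T$. Then $d=3w^2=\Theta(T^2)$ and $n=O(T^3)$. Let $q=q_0d$, where $q_0$ is a common denominator of $\delta$ and $h\theta_0$. Then $\kappa=q^{-1/2+o(1)}$.

The $2^{m-1}$ compositions of $m$ correspond to choices of cuts in $m-1$ gaps. A part larger than $L$ requires $L$ consecutive uncut gaps. This occurs for a fraction at most $m2^{-L}\le1/2$ of the choices. Hence $N_m\ge2^{m-2}=2^T/16$, and Theorem 1 gives

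$$\Delta\le C^mq^{-(1/32-o(1))2^T}\le q^{-2^T/33}$$

for large $T$. ∎

Since $h\|\theta_0-\theta_1\|_\infty$ is a positive constant, part 3) shows that the exponent in Theorem 3 is optimal up to a constant factor.

We next consider noise of the form used in [1, Section V]. A measurement of a level $z$ is Gaussian with mean $z$ and variance $az+b$, where $a\ge0$ and $b>0$ may depend on the compartment. Measurements are independent.

**Corollary 1.** *Consider the instances in part 2) of Theorem 4, with everything known except $\zeta$. There is a constant $c>0$, depending only on the noise constants, with the following property. Take any fixed schedule of at most $c\,4^{1.6^m}$ measurements, with repetitions allowed, and any estimator $\hat\zeta$. Then, for $\zeta=0$ or for $\zeta=1$,*

$$\Pr\big(|\hat\zeta-\zeta|\ge1/2\big)\ge1/3 .$$

*Proof.* We use Le Cam's two-point method [8]. For variances $v=az+b$ and $v'=az'+b$, the inequality $t-1-\ln t\le(t-1)^2/t$ gives

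$$\mathrm{KL}\big(\mathcal N(z,v)\,\|\,\mathcal N(z',v')\big)\le\frac{(v-v')^2}{2vv'}+\frac{(z-z')^2}{2v'}\le\Big(\frac{a^2}{2b^2}+\frac1{2b}\Big)(z-z')^2 .$$

Divergences add over independent measurements, and $\Delta^2\le4^{-1.6^m}$. For small $c$, the divergence between the data laws under $\zeta=0$ and $\zeta=1$ is at most $2/9$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/3$. Therefore $\Pr_0(\hat\zeta\ge1/2)+\Pr_1(\hat\zeta<1/2)\ge2/3$. ∎

The bounds on $\Delta$ and Corollary 1 also hold for the networked SIR model with a transportation network. Indeed, when $\beta=\check\beta=0$, the triple $(s,e,p+r)$ follows that model with recovery rate $\sigma$.

## V. Example

In this section we evaluate the proved bounds on one instance. Let $h=1$, $\sigma=0.4$, $\gamma=0.3$, $\beta^E+\check\beta^E=0.2$, and $\beta+\check\beta=0.3$, so that $R=1.5$. These are the rates simulated in [1], aggregated over five neighbors.

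Take $L=2$, $w=6$, $m=28$, and any $\delta\in(0,1)$. Both graphs have 8352 nodes and degree 72. More than a third of every node is eventually infected, and exact data determine all six parameters after 30 steps.

Here $\kappa=1/12$ and $N_{28}=514229$. By (9), the purely local and purely travel-borne trajectories differ at time $k$ by at most $4^k\,12^{-514229}$. This is less than $10^{-500000}$ throughout the first $10^4$ steps.

## VI. Conclusion

For a single network, the homogeneous identifiability condition of [1] holds after three steps under the hypotheses of Theorem 2. With one transportation network, the worst-case precision for rational instances has order $2^T\log q$ bits. On bounded-degree graphs, the number of noisy measurements needed can be doubly exponential in the number of nodes.

These are worst-case results. The construction uses an exactly symmetric initial state and deterministic dynamics, so it does not address typical networks or process noise. The all-time bound excludes $R=1$, and the matching upper bound is in terms of the identification time rather than the number of nodes. A guarantee for estimating the transportation share therefore needs a quantitative hypothesis on how differently the two networks act on the observed outbreak.

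## References

[1] D. Vrabac, R. Stern, and P. E. Paré, "Analysis and estimation of networked SIR & SEIR models with transportation networks," arXiv:2011.11739, 2020.

[2] D. Vrabac, M. Shang, B. Butler, J. Pham, R. Stern, and P. E. Paré, "Capturing the effects of transportation on the spread of COVID-19 with a multi-networked SEIR model," *IEEE Control Systems Letters*, vol. 6, 2022.

[3] B. Prasse and P. Van Mieghem, "Network reconstruction and prediction of epidemic outbreaks for NIMFA processes," arXiv:1811.06741, 2018.

[4] D. Keliger and I. Horváth, "Why is it easier to predict the epidemic curve than to reconstruct the underlying contact network?" arXiv:2506.00059, 2025.

[5] W. Hua and F. Bu, "GeoID-PINN: Identifiability-aware regional epidemic inference with geographic coupling," arXiv:2608.02633, 2026.

[6] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, no. 4, pp. 389–410, 1992.

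[7] Y. Davidson and N. Dym, "On the Hölder stability of multiset and graph neural networks," *International Conference on Learning Representations*, 2025, arXiv:2406.06984.

[8] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
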